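# Shared Randomness Makes Every Equilibrium Near-Optimal in Actor-Critic Methods for Decentralized Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Global optimality guarantees for decentralized actor-critic methods rest on a gradient domination inequality with an error floor. When agents act independently, wider or deeper networks cannot remove this floor, because the team can be trapped at a poor Nash equilibrium. We ask whether any actor architecture removes it, and construct one that does. In our *race actors*, each agent keeps its own parameters, all agents act simultaneously, and their only common input besides the state is noise independent of the problem. In every finite cooperative multi-agent Markov decision process, every stationary point and every Nash equilibrium of these actors is $\epsilon$-globally optimal. For a fixed discount factor, each of the $N$ agents needs $\mathcal O(|\mathcal A|N^2/\epsilon^2)$ parameters per state, where $\mathcal A$ is the joint action space. Linear dependence on $|\mathcal A|$ is necessary in general, while for pairwise interactions on a grid the size can be independent of $N$. A gossip-based actor-critic method approaches this guarantee from any initialization, with an $\mathcal O(1/T)$ optimization error after $T$ iterations.

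## 1. Introduction

**1) Background and Motivations:** In decentralized multi-agent reinforcement learning (MARL), each agent adjusts its own policy parameters to increase a team objective $J$. Zhang et al. (2025) analyze such a method with deep neural actors and critics. Their route to global optimality is the inequality
$$\sqrt\mu\,\big(J(\theta^*)-J(\theta)\big)\le \epsilon'+\|\nabla J(\theta)\|,$$
where $\epsilon'$ measures how well the policy's score functions approximate the advantage function. They argue that neural networks keep this error small. The recent localized analysis of Wang et al. (2026) assumes a constrained form of the same inequality. Two limitations remain:

1. *Expressiveness does not control the floor.* The scores of a product policy span only sums of single-agent functions. They miss the interactions between agents at every width and depth.
2. *The floor reflects real traps.* Suppose two agents earn $1$ for the joint action $(1,1)$, earn $1/2$ for $(0,0)$, and earn nothing otherwise. At $(0,0)$, neither agent gains by moving alone.

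This leads to the following question:

> **(Q):** Is there a decentralized actor architecture, fixed before the problem is known, that satisfies gradient domination with an arbitrarily small floor in every cooperative problem?

**2) Technical Challenges:** There are three obstacles.

1. An improvement may require all $N$ agents to change their actions together. Under independent perturbations this is an effect of order $N$, which the gradient does not see.
2. Shared randomness easily coordinates agents that hold identical copies of a joint policy. Gradient domination must hold at all parameters, including those where the agents disagree arbitrarily.
3. Parameters reserved for trying a new joint action can be used up. A finite architecture must always be able to make room for another move, at almost no cost.

**3) Our Contributions:** We answer (Q) affirmatively.

- We construct race actors with a resolution parameter $L$ and prove gradient domination with floor $7N/((1-\gamma)^2\sqrt L)$ (Theorem 5.3). There is no approximation or Fisher information assumption, and the comparator is the centralized optimum. To our knowledge, this is the first such guarantee for general cooperative problems with separate parameters and simultaneous actions.
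- We prove finite-time, last-iterate convergence of a decentralized actor-critic method (Theorem 5.4).
- We show that a shared input, a positive floor, and linear size in $|\mathcal A|$ are all necessary (Theorem 5.6). For suitable interaction networks, we remove the dependence of the actor size on $N$ (Corollary 5.7).

## 2. Related Work

**1) Policy Optimization in Cooperative MARL:** Gradient play with product policies converges to Nash equilibria (Leonardos et al., 2022; Zhang et al., 2024). Ye et al. (2022) show that product policies have suboptimal local optima regardless of their parameterization. Known remedies change the decision structure: agents condition on their predecessors' actions (Ye et al., 2022; Chen and Zhang, 2023), or are chained to reproduce a joint gradient step (Matsunaga et al., 2026). Other methods leave poor equilibria through random experimentation (Yongacoglu et al., 2022) or log-linear learning (Maddux et al., 2024). Our actors have no poor equilibria, so any method that finds a stationary point finds a near-optimal policy.

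**2) Correlated Randomness and Equilibrium Selection:** Bernstein et al. (2005) add a correlation device to decentralized controllers. Exponential races are a standard sampling tool (Maddison, 2016), and sharing their noise couples samples without communication (Daliri et al., 2024).

Our use of slightly perturbed private signals comes from global games (Carlsson and van Damme, 1993). The idea of translating a whole strategy profile appears in Frankel et al. (2003), for games with strategic complementarities, and in spatial coupling (Yedla et al., 2014). In global games the signal concerns the payoffs. Here one payoff-independent signal and one finite-dimensional policy class must serve all problems.

**3) Gradient Domination:** The mixture direction in Lemma 5.2 is that of conservative policy iteration (Kakade and Langford, 2002). Once this direction is available, the passage to global optimality follows single-agent arguments (Agarwal et al., 2021; Bhandari and Russo, 2024). The new step is to realize it with separately parameterized agents.

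## 3. Problem Formulation and Preliminaries

### 3.1 Problem Formulation

**1) System Model:** A multi-agent Markov decision process (MAMDP) has a finite state space $\mathcal S$ and a finite joint action space $\mathcal A=\prod_{i=1}^N\mathcal A^i$, with $|\mathcal A^i|\ge2$. It has a transition kernel $P$, local rewards $r^i(s,a)\in[0,1]$, an initial distribution $\mu_0$, and a discount factor $\gamma\in[0,1)$. We write
$$K=|\mathcal A|,\qquad H=1/(1-\gamma).$$

As in Zhang et al. (2025), each agent observes the state, its own reward and, after acting, the joint action. Data come from a restart kernel: after each step, the system restarts from $\mu_0$ with probability $1-\gamma$. We assume that restarts are observed, and call the steps between two restarts an *episode*.

**2) Problem Statement:** The objective is $J=\mathbb E\sum_{t\ge0}\gamma^t\frac1N\sum_i r^i(s_t,a_t)$ under $P$. Let $J^*$ be its maximum over all centralized policies.

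At each step, a *decentralized actor* receives the state $s$ and a fresh shared random input $\omega$. Given $(s,\omega)$, the agents act independently, and agent $i$ uses only its own parameter $\theta^i\in\Theta^i$:
$$\pi_\theta(a|s)=\mathbb E_\omega\prod_{i=1}^N\pi^i_{\theta^i}(a^i|s,\omega).$$
A parameter $\theta\in\Theta=\prod_i\Theta^i$ is a *Nash equilibrium* if no agent can increase $J$ by changing only its own parameter.

### 3.2 Preliminaries

For compact convex $\Theta$ and differentiable $J$, define the stationarity gap
$$G(\theta)=\max_{\bar\theta\in\Theta}\langle\nabla J(\theta),\bar\theta-\theta\rangle=\sum_i\max_{\bar\theta^i\in\Theta^i}\langle\nabla_{\theta^i}J(\theta),\bar\theta^i-\theta^i\rangle .$$
We call $\theta$ *stationary* if $G(\theta)=0$. Every Nash equilibrium is stationary.

Gradients are taken within the affine hull of $\Theta$. We write $g'[v]$ for a directional derivative, $\|\cdot\|$ for the Euclidean norm, and $e_a\in\mathbb R^{\mathcal A}$ for the point mass at $a$.

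Let $Q_\theta,V_\theta\in[0,H]$ be the team value functions, and let $\nu_\theta$ be the normalized discounted state distribution. The last state of an episode has law $\nu_\theta$. Fix a deterministic optimal policy $\pi^*$ with state distribution $\nu^*$. We use the policy gradient and performance difference identities (Kakade and Langford, 2002; Agarwal et al., 2021):
$$J'[v]=H\sum_s\nu_\theta(s)\big\langle Q_\theta(s,\cdot),\pi_\theta'(\cdot|s)[v]\big\rangle,\tag{1}$$
$$J^*-J(\theta)=H\sum_s\nu^*(s)\big(Q_\theta(s,\pi^*(s))-V_\theta(s)\big).\tag{2}$$

## 4. The Race-Based Actor-Critic Method for Decentralized MARL

**1) The Race Actor:** Each agent simulates a race with one runner per joint action. The finish lines are shared, up to a small private perturbation. The agent's parameters determine how the runners' speeds vary during its race.

Fix an integer $L\ge1$ and put $\sigma=1/(K\sqrt L)$. Let $f(x)=\frac2\sigma\sin^2(\pi x/\sigma)$ on $[0,\sigma]$, and let $f=0$ elsewhere. This is a $C^1$ density with $f\le2/\sigma$ and $\int|f'|=4/\sigma$. Denote its distribution function by $F$. For $\tau\ge0$, define the binomial weights
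$$b_j(\tau)=\binom Lj(1-e^{-\tau})^je^{-(L-j)\tau},\qquad j=0,\dots,L.$$

**Definition 4.1 (Race Actor).** A *table* is a tuple $\vartheta=(\vartheta_0,\dots,\vartheta_L)\in\Delta(\mathcal A)^{L+1}$. It defines a curve of positions in $\mathbb R^{\mathcal A}$:
$$z(\tau)=\frac\tau K\mathbf 1\quad(\tau<0),\qquad z(\tau)=\int_0^\tau\sum_{j=0}^Lb_j(t)\vartheta_j\,dt\quad(\tau\ge0).$$
Agent $i$ holds one table $\theta^i(s)$ per state. The shared input $\omega\in\mathbb R^{\mathcal A}$ has independent $\mathrm{Exp}(1)$ coordinates. In state $s$, agent $i$ privately draws independent $\xi_a\sim f$ for $a\in\mathcal A$. Using the curve of $\theta^i(s)$, it finds the first $a$ for which $z_a(\tau)$ reaches $\omega_a-\xi_a$, and plays the component $a^i$.

The coordinates of $z(\tau)$ are nondecreasing and sum to $\tau$, so the race ends. Finite finishing times have no atoms, so the winner is almost surely unique. Given $\omega$, its distribution is
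$$p_a(\vartheta,\omega)=\int_{\mathbb R}f(\omega_a-z_a)\,\dot z_a\prod_{c\ne a}F(\omega_c-z_c)\,d\tau.\tag{3}$$
Different agents may select different winners.

**Lemma 4.2 (Regularity).** *The maps $\vartheta\mapsto p(\vartheta,\omega)$ and $\theta\mapsto\pi_\theta$ are $C^2$. With $\kappa=K^2\sqrt L/(L+1)$, every tangent direction $v$ satisfies*
$$\mathbb E_\omega\|p'[v]\|_1^2\le32\kappa\|v\|^2,\qquad \mathbb E_\omega\|p''[v,v]\|_1\le36\kappa\|v\|^2 .$$
*Moreover, $\pi_\theta(a|s)\ge\sigma/(24N)$ for all $\theta,s,a$.*

**2) Algorithm Overview:** Algorithm 1 combines these actors with a tabular Monte Carlo critic. Only critic values are exchanged, by gossip with a consensus matrix $A$.

> **Algorithm 1: Race-Based Actor-Critic**
>
> **Input:** any $\theta_0\in\Theta$, step size $\alpha$, batch size $M$, and $t_{\rm gossip}$.
>
> For $t=0,\dots,T-1$:
>
> 1. *Critic.* Run $M$ episodes under $\pi_{\theta_t}$. For each $(s,a)$, agent $i$ sums its rewards from the first visit to the end of the episode, and averages over the episodes that visit $(s,a)$. It clips the result to $[0,H]$ to obtain $\tilde Q^i(s,a)$, using $0$ if there is no visit.
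> 2. *Gossip.* Set $\hat Q^i=\sum_j(A^{t_{\rm gossip}})_{ij}\tilde Q^j$.
> 3. *Actor.* Run $M$ new episodes, with last steps $(s_l,\omega_l,a_l)$. Agent $i$ computes
> $$d_t^i=\frac HM\sum_{l=1}^M\sum_{c\in\mathcal A}\hat Q^i\big(s_l,(c^i,a_l^{-i})\big)\,\nabla_{\theta^i}p_c(\theta_t^i(s_l),\omega_l).$$
> 4. *Update.* Set $\theta^i_{t+1}=\mathrm{Proj}_{\Theta^i}(\theta^i_t+\alpha d^i_t)$.
>
> **Output:** $\theta_T$.

Step 3 uses counterfactual action values, as in Foerster et al. (2018). By (1), $d_t^i$ is an unbiased estimate of $\nabla_{\theta^i}J(\theta_t)$ when the critic is exact.

## 5. Theoretical Convergence Analysis

The following assumption is needed only for the analysis of Algorithm 1. All proofs are in the appendix.

**Assumption 5.1 (Consensus Matrix).** $A$ is doubly stochastic, respects the communication graph, and satisfies $\rho:=\|A-\frac1N\mathbf 1\mathbf 1^\top\|_2<1$.

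The key lemma says that the agents can always move their joint distribution toward any joint action, at first order.

**Lemma 5.2 (Joint Moves).** *Fix a state $s$, arbitrary tables $\vartheta^i=\theta^i(s)$, and $a\in\mathcal A$. Set $\vartheta^i_{-1}=e_a$ and*
$$v^i_j=(L-j)(\vartheta^i_{j-1}-\vartheta^i_j),\qquad j=0,\dots,L.$$
*Then each $\vartheta^i+v^i/L$ is a table, and*
$$\big\|\pi'_\theta(\cdot|s)[v]-\big(e_a-\pi_\theta(\cdot|s)\big)\big\|_1\le\frac{14N}{\sqrt L}.$$

Define the mismatch coefficient $C_\infty=\max_{\theta}\max_{s:\nu^*(s)>0}\nu^*(s)/\nu_\theta(s)$. It is always finite. Indeed, Lemma 4.2 makes $\nu_\theta$ continuous and positive on all reachable states, and $\Theta$ is compact. If $\mu_0$ has full support, then $C_\infty\le H/\min_s\mu_0(s)$.

**Theorem 5.3 (Gradient Domination).** *For every MAMDP and every $\theta\in\Theta$, race actors satisfy*
$$J^*-J(\theta)\le\frac{7NH^2}{\sqrt L}+C_\infty L\,G(\theta).$$
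*In particular, if $L\ge49N^2H^4/\epsilon^2$, every stationary point and every Nash equilibrium is $\epsilon$-globally optimal.*

**Theorem 5.4 (Finite-Time Convergence).** *Under Assumption 5.1, Algorithm 1 with $\alpha=1/(200N\kappa H^3)$ satisfies*
$$\begin{aligned}\mathbb E\big[J^*-J(\theta_T)\big]\le{}&\underbrace{\frac{7NH^2}{\sqrt L}}_{\text{architecture}}+\underbrace{\mathcal O\Big(\frac{C_\infty^2|\mathcal S|N^2K^2H^3L^{5/2}}{T}\Big)}_{\text{optimization}}\\&+\underbrace{\mathcal O\Big(C_\infty|\mathcal S|^{1/2}N^{3/2}K^2H^2L^{7/4}\big(M^{-1/2}+\rho^{t_{\rm gossip}}\big)\Big)}_{\text{sampling and gossip}},\end{aligned}$$
*where $\mathcal O$ hides absolute constants.*

Making each term at most $\epsilon/3$ gives the following consequence.

**Corollary 5.5 (Sample and Communication Complexity).** *Algorithm 1 achieves $\mathbb E[J^*-J(\theta_T)]\le\epsilon$ with $T$ and $M$ polynomial in $C_\infty,|\mathcal S|,K,H,1/\epsilon$. It uses $2TMH$ samples in expectation and $\mathcal O\big((1-\rho)^{-1}\log(C_\infty|\mathcal S|KH/\epsilon)\big)$ gossip rounds per iteration.*

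The next theorem shows which features of Theorem 5.3 cannot be removed. Part (i) is a quantitative form of the observation of Ye et al. (2022).

**Theorem 5.6 (Limits of Other Architectures).** *Let $\gamma>0$. In (i) and (ii), consider any decentralized actors for two agents with actions $\{0,1\}$, with $\pi_\theta$ continuous on a compact parameter set.*

1. *Without a shared input, some MAMDP has a Nash equilibrium with $J^*-J\ge\gamma H/3$.*
2. *With any shared input, some MAMDP has a Nash equilibrium with $J<J^*$.*
3. *For any number of agents, consider a differentiable joint policy with at most $K-2$ real parameters. For every $\theta$, some MAMDP has $\nabla J(\theta)=0$ and $J^*-J(\theta)\ge\gamma H/2$.*

Interaction structure permits much smaller actors. Partition the agents into groups. Each group $g$ uses race actors over $\prod_{i\in g}\mathcal A^i$, with its own independent shared input.

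**Corollary 5.7 (Networked Teams).** *Suppose that rewards have the form $r^i(s,a^i)$ and that*
$$P(\cdot|s,a)=\frac1{|E|}\sum_{\{i,j\}\in E}P_{ij}(\cdot|s,a^i,a^j)$$
*for transition kernels $P_{ij}$ indexed by the edges $E$ of a graph. If the groups have size at most $k$ and a fraction $\chi$ of the edges join different groups, then every stationary point satisfies*
$$J^*-J(\theta)\le\big(14k/\sqrt L+2\chi\big)H^2 .$$

**Remark 1 (Why the construction works).** The direction in Lemma 5.2 writes $a$ into the first row and pushes the other rows back. Its effect on the curve is approximately a delay of the whole race plus a head start for runner $a$. The delay does not change the winner, so making room is nearly free. A common head start is equivalent to lowering the shared finish line $\omega_a$, however much the tables disagree. By memorylessness, lowering this line mixes $e_a$ into the old joint distribution. The private noise makes $J$ differentiable, so the joint gain is a sum of unilateral gains.

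**Remark 2 (Size).** Since $N\le\log_2K$, the team uses $\mathcal O(K\log^3K\cdot H^4/\epsilon^2)$ parameters per state. For fixed $\gamma$ and $\epsilon<\gamma H/2$, this matches Theorem 5.6(iii) up to logarithmic factors. On a square grid, groups of side $\ell$ give $k=\ell^2$ and $\chi\le1/\ell$. Corollary 5.7 then reaches any accuracy with tables whose size is independent of $N$.

**Remark 3 (Potential games).** Consider a one-shot exact potential game whose utilities and potential lie in $[0,1]$. Take $\gamma=0$, omit the critic and gossip, and let each player use its own utility as $\hat Q^i$. Utility and potential differ by a function of $a^{-i}$, which cancels in Step 3 because $\sum_c\nabla p_c=0$. The proof of Theorem 5.4 therefore gives expected potential within $\epsilon$ of the maximum after $\mathrm{poly}(K,1/\epsilon)$ plays, with no communication. For log-linear learning, which needs no shared input, Maddux et al. (2024) obtain a bound of the form $(K/\epsilon)^{\mathcal O(1/\max\{\epsilon,\Delta\})}$, where $\Delta$ is the suboptimality gap.

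## 6. A Worked Example

Return to the one-shot coordination game of Section 1, and put every row of both tables on $(0,0)$. The team plays $(0,0)$ with probability at least $1-L^{-1/2}$. By Lemma 5.2, the derivative of its payoff in the direction associated with $(1,1)$ is $1/2+\mathcal O(L^{-1/2})$. By symmetry, each agent's own directional derivative is $1/4+\mathcal O(L^{-1/2})$.

The value $1/4$ has a simple interpretation. When an agent is on the verge of selecting $(1,1)$, its partner has already selected it with probability about $1/2$. Playing $1$ then earns about $1/2$, while playing $0$ earns about $1/4$. Under ordinary product policies, the derivative toward action $1$ at this point is $-1/2$.

## 7. Conclusion

We constructed decentralized actors whose stationary points are all near-optimal in every finite cooperative MAMDP, with nearly optimal size in the number of joint actions. The actors and critics are tabular in the state, and the exponents in the sample complexity are not optimized. The best dependence of the actor size on $\epsilon$ remains open.

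# Appendix

## A. Comparison of Different Algorithms

| Work | Actor | Guarantee |
|---|---|---|
| Leonardos et al. (2022); Zhang et al. (2024) | Product policy | Nash equilibrium |
| Ye et al. (2022) | Sequential policy, then distillation | Global optimum with centralized training |
| Zhang et al. (2025); Wang et al. (2026) | Product policy | Global up to an assumed approximation error |
| This work | Product policy given a shared input | Every stationary point is $\epsilon$-globally optimal |

## B. Proofs for Section 4

### B.1 The First Variation

Fix $\omega\ge0$ and write $S(z)=\prod_cF(\omega_c-z_c)$. Then (3) reads $p_a=-\int\partial_aS(z)\,\dot z_a\,d\tau$. For $a\ne c$, define
$$w_{ac}(\tau)=\partial_a\partial_cS(z(\tau))=f(\omega_a-z_a)f(\omega_c-z_c)\prod_{m\ne a,c}F(\omega_m-z_m)\ge0 .$$

Along the curve, all derivatives of $S$ used below vanish outside $-K\sigma\le\tau\le\sum_c\omega_c$. Below this interval, every $\omega_c-z_c$ exceeds $\sigma$. Above it, some $\omega_c-z_c$ is negative. Both statements also hold on the affine hull of the tables.

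Perturb $z$ in a direction $\eta$ that is either constant or induced by a change of table. Differentiation gives
$$-\int\Big(\sum_c\partial_a\partial_cS\,\eta_c\dot z_a+\partial_aS\,\dot\eta_a\Big)d\tau .$$
Integrate the second term by parts. There are no boundary terms, and the terms with $c=a$ cancel. The derivative of $p_a$ is therefore
$$\mathsf D[\eta]_a:=\int\sum_{c\ne a}w_{ac}\,(\eta_a\dot z_c-\eta_c\dot z_a)\,d\tau.\tag{4}$$

We use (4) to define the linear map $\mathsf D$ on all locally bounded measurable $\eta$. It satisfies
$$\mathsf D[\dot z]=0,\qquad \mathsf D[e_a]=-\partial_{\omega_a}p.\tag{5}$$
The first identity is immediate from (4). The second holds because (3) depends only on $\omega-z$ and $\dot z$.

For $X\sim\mathrm{Exp}(1)$ and real $x$, both $\mathbb EF(X-x)$ and $\mathbb Ef(X-x)$ are at most $e^{-x_+}$, where $x_+=\max\{x,0\}$. Also, $\mathbb E|f'(X-x)|\le(4/\sigma)e^{-x_+}$. Independence and $\sum_cz_c=\tau$ give
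$$\mathbb Ew_{ac}\le e^{-\tau_+},\qquad\mathbb E|\partial_m\partial_a\partial_cS|\le\frac4\sigma e^{-\tau_+}\quad(a\ne c,\ m\in\mathcal A).\tag{6}$$
Since $\dot z$ is a probability vector, (4) and (6) imply, for deterministic $\eta$,
$$\mathbb E\|\mathsf D[\eta]\|_1\le2\int_{-K\sigma}^\infty e^{-\tau_+}\|\eta(\tau)\|_1\,d\tau.\tag{7}$$

### B.2 Proof of Lemma 4.2

Formula (4) involves only $F$ and $f$, so it is continuously differentiable in the table. The first two derivatives of $p$ are bounded by polynomials in $\sum_c\omega_c$. Dominated convergence shows that $\pi_\theta$ is $C^2$ and permits differentiation under $\mathbb E_\omega$.

A direction $v$ induces $\eta=0$ for $\tau\le0$ and $\dot\eta=\sum_jb_jv_j$ for $\tau>0$. We have
$$\int_0^\infty e^{-\tau}\|\dot\eta\|^2d\tau\le\frac{\|v\|^2}{L+1},\qquad\int_0^\infty e^{-\tau}\|\eta\|^2d\tau\le\frac{4\|v\|^2}{L+1}.\tag{8}$$
The first bound follows from Jensen's inequality and $\int_0^\infty e^{-\tau}b_j\,d\tau=1/(L+1)$. The second follows from $\int e^{-\tau}\|\eta\|^2=2\int e^{-\tau}\langle\eta,\dot\eta\rangle$ and Cauchy–Schwarz.

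For the first derivative, put
$$\lambda_a(\tau)=\sum_{c\ne a}w_{ac}\dot z_c=-f(\omega_a-z_a)\frac d{d\tau}\prod_{c\ne a}F(\omega_c-z_c).$$
The product is nonincreasing with values in $[0,1]$, so $\int\lambda_a\le2/\sigma$. By (6), $\mathbb E\lambda_a\le e^{-\tau_+}$. Formula (4) gives $\|\mathsf D[\eta]\|_1\le2\sum_a\int|\eta_a|\lambda_a$. Cauchy–Schwarz and (8) now yield
$$\mathbb E\|p'[v]\|_1^2\le\frac{8K}\sigma\int_0^\infty e^{-\tau}\|\eta\|^2d\tau\le32\kappa\|v\|^2 .$$

For the second derivative, differentiate (4) and use (6) and (8):
$$\mathbb E\|p''[v,v]\|_1\le2\int_0^\infty e^{-\tau}\Big(\frac4\sigma\|\eta\|_1^2+\|\eta\|_1\|\dot\eta\|_1\Big)d\tau\le2K\Big(\frac{16}\sigma+2\Big)\frac{\|v\|^2}{L+1}\le36\kappa\|v\|^2 .$$

Finally, suppose that $\omega_a\le\sigma/(4N)$, that all other coordinates of $\omega$ exceed $\sigma$, and that every agent draws $\xi_a>\sigma/(4N)$. In every agent's race, only $a$ finishes before time $0$. This event has probability at least $\frac\sigma{4N}e^{-K\sigma}\cdot\frac12\ge\frac{\sigma}{24N}$. ∎

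## C. Proofs for Section 5

### C.1 Proof of Lemma 5.2

Row $j$ of $\vartheta^i+v^i/L$ is a convex combination of $\vartheta^i_{j-1}$ and $\vartheta^i_j$, which proves feasibility. We prove the estimate in three steps.

**Step 1: Compute the change of one curve.** Drop the agent index and let $B_j=\sum_{l\ge j}b_l$. Differentiating the binomial tail gives $\dot B_{j+1}=(L-j)b_j$, with $B_{j+1}(0)=0$. For $\tau\ge0$, the direction $v$ therefore induces
$$\eta=\sum_{j=0}^{L-1}B_{j+1}(\vartheta_{j-1}-\vartheta_j)=e_a-\sum_{l=0}^Lb_l\vartheta_{l-1}.$$
Define $\zeta$ on all of $\mathbb R$ by
$$\eta=e_a-\dot z+\zeta.\tag{9}$$
For $\tau<0$, we have $\eta=0$ and $\|\zeta\|_1\le2$. For $\tau>0$, with $b_{-1}=b_{L+1}=0$,
$$\zeta=\sum_{l=-1}^L(b_l-b_{l+1})\vartheta_l .$$
The binomial distribution is unimodal, so $\|\zeta\|_1\le2\max_lb_l$.

**Step 2: Bound the residual.** Put $x=1-e^{-\tau}$. Fourier inversion and $|\sin(t/2)|\ge|t|/\pi$ on $[-\pi,\pi]$ give
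$$\max_lb_l\le\frac1{2\pi}\int_{-\pi}^\pi\big(1-4x(1-x)\sin^2(t/2)\big)^{L/2}dt\le\sqrt{\frac\pi{8Lx(1-x)}} .$$
Since $dx=e^{-\tau}d\tau$, it follows that $\int_0^\infty e^{-\tau}\max_lb_l\,d\tau\le\pi\sqrt{\pi/(8L)}\le2/\sqrt L$. By (7),
$$\mathbb E\|\mathsf D[\zeta]\|_1\le4K\sigma+\frac8{\sqrt L}=\frac{12}{\sqrt L}.\tag{10}$$

**Step 3: Combine the agents.** Let $\Pi(\omega)$ be the joint action distribution given $\omega$. It is the product over $i$ of the $i$-th marginals of $p^i=p(\vartheta^i,\omega)$. By (5) and (9),
$$(p^i)'[v^i]=-\partial_{\omega_a}p^i+\mathsf D^i[\zeta^i].$$
Taking marginals and tensoring with probability vectors do not increase the $\ell_1$ norm. The product rule and (10) thus give
$$\big\|\pi'_\theta(\cdot|s)[v]+\mathbb E\,\partial_{\omega_a}\Pi\big\|_1\le12N/\sqrt L .$$
Integration by parts against the exponential density gives
$$-\mathbb E\,\partial_{\omega_a}\Pi=\mathbb E\big[\Pi|_{\omega_a=0}\big]-\pi_\theta(\cdot|s).$$
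If $\omega_a=0$ and all other coordinates exceed $\sigma$, every agent selects $a$. Hence $\|\mathbb E[\Pi|_{\omega_a=0}]-e_a\|_1\le2K\sigma=2/\sqrt L$. The total error is at most $(12N+2)/\sqrt L\le14N/\sqrt L$. ∎

### C.2 Proof of Theorem 5.3

For each state, let
$$g_s=\max_{\bar\theta\in\Theta}\big\langle Q_\theta(s,\cdot),\pi'_\theta(\cdot|s)[\bar\theta-\theta]\big\rangle\ge0 .$$
Different states have separate tables, so (1) gives $G(\theta)=H\sum_s\nu_\theta(s)g_s$.

The error vector in Lemma 5.2 sums to zero, and $Q_\theta\in[0,H]$. Their inner product is therefore at most $7NH/\sqrt L$ in absolute value. Since $v/L$ is a feasible displacement,
$$Q_\theta(s,a)-V_\theta(s)\le Lg_s+7NH/\sqrt L\qquad\text{for all }s,a.$$
Substitute this into (2) and use $\nu^*\le C_\infty\nu_\theta$. ∎

### C.3 Proof of Theorem 5.4

**Step 1: Smoothness of $J$.** For a unit direction $v$, Lemma 4.2, the product rule and Cauchy–Schwarz give, at every state,
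$$\|\pi'[v]\|_1\le c_1:=\sqrt{32N\kappa},\qquad\|\pi''[v,v]\|_1\le36\kappa\Big(\sum_i\|v^i\|\Big)^2\le c_2:=36N\kappa .$$
Let $P_\pi$ be the state transition matrix. Differentiating the Bellman equation, with sums over actions understood, yields
$$(I-\gamma P_\pi)V'=\pi'Q,\qquad(I-\gamma P_\pi)V''=\pi''Q+2\gamma\pi'PV'.$$
Thus $\|V'\|_\infty\le H^2c_1$ and $\|V''\|_\infty\le H^2c_2+2H^3c_1^2$. So $\nabla J$ is $\beta$-Lipschitz with $\beta=100N\kappa H^3$, and $\alpha=1/(2\beta)$.

**Step 2: Bound the gradient error.** Condition on $\theta_t$ and write $\nu=\nu_{\theta_t}$.

**Step 2(a): The critic.** An episode ends at $(s,a)$ with probability $\nu(s)\pi_{\theta_t}(a|s)$. It therefore visits $(s,a)$ with probability $q\ge\nu(s)\sigma/(24N)$.

Condition on which episodes visit this pair. By the strong Markov property, their first-visit returns are independent. Their mean is the local action value $Q^i(s,a)$, and their second moment is at most $2H^2$. Clipping cannot increase the error. With $n\sim\mathrm{Bin}(M,q)$,
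$$\mathbb E\big(\tilde Q^i(s,a)-Q^i(s,a)\big)^2\le\mathbb E\frac{2H^2}{\max\{n,1\}}\le\mathbb E\frac{4H^2}{n+1}\le\frac{4H^2}{Mq}.$$
By Jensen's inequality, the same bound holds for the average over agents. After gossip, each $\hat Q^i(s,a)$ is within $\sqrt NH\rho^{t_{\rm gossip}}$ of that average. Hence $\varepsilon^i(s)=\max_a|\hat Q^i(s,a)-Q_{\theta_t}(s,a)|$ satisfies
$$\mathbb E\sum_{i,s}\nu(s)^2\varepsilon^i(s)^2\le N^2H^2\Big(\frac{192K}{M\sigma}+2\rho^{2t_{\rm gossip}}\Big).\tag{11}$$

**Step 2(b): The actor.** Condition also on the critic. By Lemma 4.2, the bias of $d_t$ in block $(i,s)$ has norm at most $\sqrt{32\kappa}\,H\nu(s)\varepsilon^i(s)$.

Since $p'[v]$ sums to zero and $\hat Q^i\in[0,H]$, a single-sample estimate along a unit direction $v$ is at most $H^2\|p'[v]\|_1/2$ in absolute value. Its second moment is at most $8\kappa H^4$. Each sample affects at most $NK(L+1)$ orthonormal directions, so the variance of $d_t$ is at most $8NK^3\sqrt LH^4/M$. Combining this with (11), and using $\kappa\le K^2/\sqrt L$, we obtain
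$$\mathbb E\|d_t-\nabla J(\theta_t)\|^2\le\mathcal E:=C N^2K^4H^4\sqrt L\,\big(M^{-1}+\rho^{2t_{\rm gossip}}\big)$$
for an absolute constant $C$.

**Step 3: Solve the recursion.** Put $u_t=\theta_{t+1}-\theta_t$ and $n_t=d_t-\nabla J(\theta_t)$. The projection satisfies
$$\langle d_t-2\beta u_t,\bar\theta-\theta_{t+1}\rangle\le0\qquad\text{for all }\bar\theta\in\Theta.\tag{12}$$
Taking $\bar\theta=\theta_t$ and using smoothness gives
$$J(\theta_{t+1})-J(\theta_t)\ge\tfrac32\beta\|u_t\|^2-\|n_t\|\|u_t\|\ge\beta\|u_t\|^2-\frac{\|n_t\|^2}{2\beta}.$$
The diameter of $\Theta$ is $R=\sqrt{2N|\mathcal S|(L+1)}$. By (12) and smoothness, $G(\theta_{t+1})\le R(3\beta\|u_t\|+\|n_t\|)$. Therefore
$$G(\theta_{t+1})^2\le R^2\Big(18\beta\big(J(\theta_{t+1})-J(\theta_t)\big)+11\|n_t\|^2\Big).$$

Define
$$B=18C_\infty^2L^2R^2\beta,\qquad\delta=C_\infty LR\sqrt{11\mathcal E},\qquad x_t=\mathbb E[J^*-J(\theta_t)]-\frac{7NH^2}{\sqrt L}-\delta .$$
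Theorem 5.3 and Jensen's inequality give $(x_{t+1}+\delta)_+^2\le B(x_t-x_{t+1})+\delta^2$. Whenever $x_{t+1}>0$, this implies $x_t\ge x_{t+1}+x_{t+1}^2/B$.

If $x_T>0$, all earlier terms are thus positive. Since $x_{t+1}\le H$, we obtain $1/x_{t+1}\ge1/x_t+1/(B+H)$ for every $t<T$. Hence $x_T\le(B+H)/T$, which also holds when $x_T\le0$. Substituting $B$ and $\delta$ completes the proof. ∎

### C.4 Proof of Theorem 5.6

For $u:\mathcal A\to[0,1]$, consider a three-state MAMDP. The initial state $s_0$ gives no reward. With probability $u(a)$, the system moves to an absorbing state in which all rewards are $1$. Otherwise it moves to an absorbing state with reward $0$. Then
$$J=\gamma H\langle u,\pi_\theta(\cdot|s_0)\rangle,\qquad J^*=\gamma H\max_au(a).$$
Let $u_0$ be the coordination game of Section 1. In (i) and (ii), a maximizer of $J$ over the policy class exists and is a Nash equilibrium.

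(i) Let $y_i$ be the probability that agent $i$ plays $1$ at $s_0$. If some agent has $y_i\ge1/3$ at all parameters, take $u(a)=\mathbf 1\{a^i=0\}$. Every policy in the class then has gap at least $\gamma H/3$.

Otherwise take $u_0$, and let both agents minimize $y_i$. The payoff $y_1y_2+(1-y_1)(1-y_2)/2$ decreases in each variable whenever the other is below $1/3$. These parameters thus form a Nash equilibrium with payoff at most $1/2$.

(ii) If the class cannot play $(0,0)$ with probability one, take $u=e_{(0,0)}$. The maximizer over the class is then suboptimal. Otherwise, a parameter that plays $(0,0)$ with probability one is a suboptimal Nash equilibrium for $u_0$.

(iii) The vector $\pi_\theta(\cdot|s_0)$ and its partial derivatives span a space of dimension at most $K-1$. Choose a nonzero vector $x$ orthogonal to this space, scaled so that $\max_ax_a=\|x\|_\infty=1$. Set $u=(\mathbf 1+x)/2$. Each partial derivative of $\pi_\theta(\cdot|s_0)$ sums to zero, so $\nabla J(\theta)=0$. However, $J(\theta)=\gamma H/2$ and $J^*=\gamma H$. ∎

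### C.5 Proof of Corollary 5.7

Fix a reachable state $s$. By Lemma 4.2, $\nu_\theta(s)>0$. We have
$$Q_\theta(s,a)=\frac1N\sum_ir^i(s,a^i)+\sum_{\{i,j\}\in E}q_{ij}(a^i,a^j),\qquad0\le q_{ij}\le\frac{\gamma H}{|E|}.$$
Different groups act independently. Let $Q_g(a^g)$ be the average of $Q_\theta(s,a)$ over the actions outside group $g$, and let $E_g$ be the set of edges meeting $g$. The values of $Q_g$ lie in an interval of length $h_g=|g|/N+\gamma H|E_g|/|E|$, and $\sum_gh_g\le1+2\gamma H\le2H$.

Stationarity and Lemma 5.2, applied to group $g$, give
$$Q_g(a^g)-V_\theta(s)\le7kh_g/\sqrt L\qquad\text{for all }a^g.$$

Now consider the difference
$$Q_\theta(s,a)-V_\theta(s)-\sum_g\big(Q_g(a^g)-V_\theta(s)\big).$$
All terms that involve only one group cancel. Each edge between groups contributes
$$q_{ij}(a^i,a^j)-\mathbb Eq_{ij}(a^i,\cdot)-\mathbb Eq_{ij}(\cdot,a^j)+\mathbb Eq_{ij}\le2H/|E|.$$
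Hence $Q_\theta(s,a)-V_\theta(s)\le(14k/\sqrt L+2\chi)H$ for all $a$, and (2) completes the proof. ∎
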